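# The Critical Penalty Parameter of Strongly Convex Principal Component Pursuit with Reduced Linear Measurements

Claude

*Autonomous unpublished manuscript*

Strongly convex principal component pursuit recovers a low-rank matrix $L_0$ and a sparse matrix $S_0$ from measurements $\mathscr P_QM$ of their sum once its penalty parameter $\tau$ is large enough. The known explicit conditions on $\tau$ are only sufficient, and they involve Frobenius norms. We ask where exact recovery actually begins, and how well this point can be located from the data. We prove that the critical parameter equals an explicit norm of $L_0-S_0$, up to a relative error that vanishes with the corruption rate, the fraction of missing measurements, and the normalized rank. Under a further mild condition, any $\tau$ slightly above $\sqrt n\,\|\mathscr P_QM\|_\infty$ succeeds, and the constant one is best possible. We also give a two-sided estimate from the data whose gap, at a constant corruption rate, has optimal order among continuous rules. For Gaussian factors of fixed rank and random-sign errors of density $\rho$ within the range of the data, the critical parameter is asymptotic to $\|\mathscr P_QM\|\log n/((1-\rho)\sqrt n)$.

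## 1. Introduction

Principal component pursuit separates a low-rank matrix from sparse gross errors by convex programming [1]. Motivated by image alignment and rectification, Ganesh et al. [2] showed that it still succeeds when the data are known only modulo a random subspace.

Thresholding algorithms often solve a strongly convex variant, in which squared Frobenius norms with weight $1/(2\tau)$ are added to the objective [3, 4]. The dual problem then becomes smooth. A smaller $\tau$ gives faster convergence, but too small a value changes the solution. The general theory of such exact regularization is developed by Friedlander and Tseng [5].

Zhang et al. [4] found an explicit sufficient value of $\tau$ for fully observed data; see also [6]. You and Wan [7] treated reduced measurements. You, Wan, and Xu [8] then used a restricted isometry property to express the bound through observed quantities. For a single low-rank unknown, Lai and Yin [9] showed that ten times its spectral norm suffices under restricted isometry conditions. Such conditions fail for the pair $(L,S)$, since $(e_1e_1^T,-e_1e_1^T)$ produces no data.

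These bounds do not say how large $\tau$ has to be. In this paper, we determine the smallest successful value and the extent to which the observations reveal it.

### 1.1. Contents and Notations

Matrices are real and of size $m\times n$, with $3\le m\le n$, and $\lambda=1/\sqrt n$. The operator, Frobenius, and nuclear norms are $\|X\|$, $\|X\|_F$, and $\|X\|_*$. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise. The largest Euclidean length of a row is $\|X\|_{2,\infty}$, so $\|X\|_F\le\sqrt m\|X\|_{2,\infty}$.

A set $\Omega$ of positions is identified with the space of matrices supported in it, and $\mathscr P$ denotes orthogonal projection. The letters $C,c$ are positive absolute constants that may change between occurrences. "With high probability" means with probability at least $1-Cn^{-10}$.

### 1.2. Basic Problem and Main Result

Let $M=L_0+S_0$, and consider

$$
\begin{aligned}
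&\text{minimize } \|L\|_*+\lambda\|S\|_1+\frac1{2\tau}\|L\|_F^2+\frac1{2\tau}\|S\|_F^2\\
&\text{subject to } \mathscr P_Q(L+S)=\mathscr P_QM .
\end{aligned}\tag{1}
$$

We call $\tau>0$ *exact* if the unique solution is $(L_0,S_0)$. The *critical parameter* $\tau_*$ is the infimum of the exact values.

The model is as follows. The matrix $L_0$ is fixed, has rank $r\ge1$, and its matrices $U,V$ of singular vectors satisfy

$$
\max_i\|U^Te_i\|^2\le\frac{\mu r}m,\qquad \max_j\|V^Te_j\|^2\le\frac{\mu r}n,\qquad \|UV^T\|_\infty\le\sqrt{\frac{\mu r}{mn}}.\tag{2}
$$

Each position belongs to $\Omega$ independently with probability $\rho$. The matrix $S_0$ is supported in $\Omega$, and its values may depend arbitrarily on $L_0$ and $\Omega$. The space $Q^\perp$ is Haar distributed, has dimension $p\ge0$, and is independent of $(\Omega,S_0)$.

The two closest results are quoted for comparison only.

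**Theorem 1** (see [4, Theorem 6]). *Let $p=0$. Under the recovery assumptions of [1], $\tau$ is exact with high probability if*

$$
\tau\ge\frac{2\|\mathscr P_{\Omega^\perp}M\|_\infty+\lambda\|\mathscr P_\Omega(L_0-S_0)\|_F}{\lambda(1-\lambda)}.\tag{3}
$$

**Theorem 2** (see [8, Theorem 5]). *Under the recovery assumptions of [2], and further restrictions on $r$ and $\rho$ depending on $\delta\in(0,1)$, $\tau$ is exact with probability tending to one if*

$$
\tau\ge\frac{8\sqrt{15}\,\|\mathscr P_QM\|_F}{3(1-\delta)\lambda}.\tag{4}
$$

To state our results, put

$$
\nu=\frac{\mu r}m,\qquad \theta=\sqrt{\nu n}\ge1,\qquad \varepsilon=\sqrt\rho+\sqrt{\nu\log n}+\sqrt{\frac p{mn}}.\tag{5}
$$

Let $T=\{UX^T+YV^T\}$ be the tangent space at $L_0$, and define the norm

$$
\Phi(X)=\min_{W\in T^\perp}\max\left\{\|W\|,\ \frac{\|X+W\|_\infty}{\lambda}\right\}.\tag{6}
$$

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, if $\varepsilon\le c_0$, then with high probability the set of exact parameters is $[\tau_*,\infty)$, and*

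$$
(1-C\varepsilon)\,\Phi(L_0-S_0)\le\tau_*\le(1+C\varepsilon)\,\Phi(L_0-S_0).\tag{7}
$$

The hypothesis allows constant fractions of corrupted entries and of missing measurements. The formula is asymptotically exact when $\varepsilon\to0$. Its first consequence is that the Frobenius norm in (4) can be replaced by the largest entry.

**Theorem 4.** *Suppose that*
$$\varepsilon':=\varepsilon+\sqrt{\frac{p\log n}{mn}}+\frac{(\mu r)^{3/2}\log n}m\le c_0.$$
*Then, with high probability,*

$$
\tau_*\le(1+C\varepsilon')\frac{\|\mathscr P_QM\|_\infty}\lambda .\tag{8}
$$

*If $L_0$ is the all-ones matrix and $S_0=0$, the reverse inequality holds with high probability with the factor $1-C\varepsilon'$.*

For square matrices with entries of order one and constant $\rho$, the bounds (4), (3), and (8) typically have orders $n^{3/2}$, $n$, and $\sqrt n$, respectively.

A few huge errors can make (8) wasteful. An observable estimate in both directions is given by the norm

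$$
\Psi(X)=\|X\|_{2,\infty}+\min_{A+B=X}\left(\|A\|+\frac{\|B\|_\infty}{\lambda\theta}\right),\tag{9}
$$

which involves neither $T$ nor $\Omega$.

**Theorem 5(a).** *If $\varepsilon\le c_0$, then with high probability*

$$
c\,\Psi(\mathscr P_QM)\le\tau_*\le C\theta\,\Psi(\mathscr P_QM).\tag{10}
$$

**Theorem 5(b).** *Let $\varepsilon\le c_0$, $p=0$, $r=1$, and $\mu\ge2$, and let $m/\mu$ be an integer with $\rho m/\mu\ge40$. Suppose that a continuous function $h$ and a number $K\ge1$ satisfy*
$$\mathbb P\{h(M)\le\tau_*\le Kh(M)\}\ge3/4$$
*for every choice of $L_0$ and $S_0$ allowed by the model. Then $K\ge\sqrt\rho\,\theta/16$.*

Thus (10) determines $\tau_*$ up to a constant when $\mu r$ and $n/m$ are bounded. At constant $\rho$, no continuous rule improves the order of the gap $\theta$ in general.

Finally, in the usual simulation model, the leading constant can be found without letting $\rho$ tend to zero.

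**Theorem 6.** *There is an absolute constant $\rho_0>0$ with the following property. Fix $r$, numbers $\sigma_1\ge\dots\ge\sigma_r>0$, and $\rho\in[0,\rho_0]$. Let $m=n\to\infty$, $p=o(n^2)$, and $L_0=\sum_{k\le r}\sigma_kx_ky_k^T$, where the $x_k,y_k$ are independent standard Gaussian vectors. On $\Omega$, let $(S_0)_{ij}=\xi_{ij}z_{ij}$, where $0<z_{ij}\le\|L_0\|_\infty$ and the $\xi_{ij}$ are independent uniform signs. Assume that $(L_0,z)$, $\xi$, $\Omega$, and $Q$ are independent. Then, in probability,*

$$
\tau_*=(1+o(1))\frac{\sigma_1\sqrt n\log n}{1-\rho}=(1+o(1))\frac{\|\mathscr P_QM\|\log n}{(1-\rho)\sqrt n}.\tag{11}
$$

Here every nonzero singular value of $L_0$ has order $n$. Recovery therefore stays exact even when the quadratic term at $L_0$ exceeds the nuclear norm by a factor of order $\sqrt n/\log n$.

### 1.3. Contributions and Organization

To our knowledge, Theorems 3 and 6 give the first matching necessary and sufficient bounds on $\tau$, even for $p=0$. The proof of (3) keeps the dual certificate of [1] and treats the quadratic terms as errors. We instead estimate the first-order growth of the objective in every feasible direction.

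The connection between such growth and exact regularization appears in [5], and growth in non-Euclidean norms is studied for other recovery problems by Ding and Wang [10]. Lemma 9 follows the Rademacher analysis of nuclear norm balls [11]. Lemma 10 is a row-wise counterpart of [8, Lemma 12]. Lemma 12 follows Milman's proof of Dvoretzky's theorem [12].

Section 2 proves Theorem 3. Section 3 derives the observable bounds, Section 4 treats the Gaussian model, and Section 5 concludes.

## 2. The Proof of Theorem 3

Throughout, $\varepsilon\le c_0$ with $c_0$ sufficiently small. In particular, $m\ge c_0^{-2}\log n$ is large. We first control the corrupted entries and then the unobserved subspace.

### 2.1. Bounding the Behavior of $\mathscr P_\Omega$

The unit ball of $\Phi$ is the Minkowski sum of $\{W\in T^\perp:\|W\|\le1\}$ and $\{F:\|F\|_\infty\le\lambda\}$. Adding their support functions shows that the dual norm of $\Phi$ is

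$$
N(H)=\|\mathscr P_{T^\perp}H\|_*+\lambda\|H\|_1 .
$$

**Lemma 7.** *One has $\|\mathscr P_T(e_ie_j^T)\|_F^2\le2\nu$. Moreover, every $X$ satisfies*

$$
\|\mathscr P_TX\|_\infty\le\min\{2\nu\|X\|_1,\ 2\sqrt\nu\|X\|\},\tag{12}
$$

$$
\tfrac12\|X\|_{2,\infty}\le\Phi(X)\le\|X\|_\infty/\lambda,\tag{13}
$$

$$
\Phi(X)\le\max\{\|X\|,\ \|\mathscr P_TX\|_\infty/\lambda\}\le2\theta\|X\|.\tag{14}
$$

*Proof.* The identity $\mathscr P_TX=UU^TX+(I-UU^T)XVV^T$ and (2) give the first assertion and the second bound in (12). The first bound in (12) follows because $|\langle\mathscr P_T(e_ie_j^T),\mathscr P_T(e_ke_l^T)\rangle|\le2\nu$.

For every $W$, a row of $X$ has length at most $\|W\|+\sqrt n\|X+W\|_\infty$. This gives the left side of (13), and $W=0$ gives the right side. For (14), take $W=-\mathscr P_{T^\perp}X$ and use $\|\mathscr P_{T^\perp}X\|\le\|X\|$ and (12). □

*Convex Concentration Inequality* [13, Theorem 6.10]. If $f$ is a convex $\ell$-Lipschitz function of independent variables with values in $[-1,1]$, then, for $t>0$,

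$$
\mathbb P\{f>\mathbb Ef+t\}\le e^{-t^2/(8\ell^2)}.\tag{15}
$$

**Lemma 8.** *Let $X$ have independent centered entries, bounded by $1$ in modulus and with variances at most $v$. Then, both in expectation and with high probability,*

$$
\|X\|\le C(\sqrt{vn}+\sqrt{\log n}),\qquad \|\mathscr P_TX\|_\infty\le C\sqrt{\nu\log n}.
$$

*Proof.* The first expectation bound is due to Bandeira and van Handel; it follows from [14, Corollary 3.12] by symmetrization and symmetric dilation. By Hoeffding's inequality, each entry $\langle X,\mathscr P_T(e_ie_j^T)\rangle$ of $\mathscr P_TX$ is subgaussian with variance proxy $2\nu$. This gives the second expectation bound. The two functions are convex, with Lipschitz constants at most $1$ and $\sqrt{2\nu}$, so (15) completes the proof. □

**Lemma 9.** *With high probability, $\lambda\|\mathscr P_\Omega H\|_1\le C\varepsilon N(H)$ for all $H$. On this event, $\Phi(\mathscr P_\Omega X)\le C\varepsilon\|X\|_\infty/\lambda$ for all $X$.*

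*Proof.* Let $\omega_{ij}$ be the indicator of $(i,j)\in\Omega$, and set

$$
f(\omega)=\sup_{N(H)\le1}\lambda\sum_{ij}(\omega_{ij}-\rho)|H_{ij}|.
$$

Let $\xi_{ij}$ be independent uniform signs. The contraction principle [13, Theorem 11.6] says that $\mathbb E\sup_t\sum\xi_{ij}|t_{ij}|\le\mathbb E\sup_t\sum\xi_{ij}t_{ij}$ for any bounded set of arrays $t$. We symmetrize and apply this conditionally on $\omega$:

$$
\mathbb Ef\le2\lambda\,\mathbb E\sup_{N(H)\le1}\sum_{ij}\xi_{ij}|\omega_{ij}H_{ij}|\le2\lambda\,\mathbb E\,\Phi\big((\xi_{ij}\omega_{ij})\big)\le C\varepsilon .
$$

The last step uses (14), Lemma 8, and $\lambda\le\sqrt\nu$. By Lemma 7,

$$
\lambda\|H\|_F\le\lambda\|\mathscr P_{T^\perp}H\|_*+\lambda\sqrt{2\nu}\|H\|_1\le\sqrt{2\nu}\,N(H).
$$

Hence $f$ is convex and $\sqrt{2\nu}$-Lipschitz, and (15) gives $f\le C\varepsilon$ with high probability. The first assertion follows from $\lambda\|\mathscr P_\Omega H\|_1\le(f+\rho)N(H)$. The second follows by duality. □

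Since $L_0=L_0VV^T$, assumption (2) implies

$$
|(L_0)_{ij}|\le\sqrt{\mu r/n}\ \|e_i^TL_0\|.\tag{16}
$$

**Lemma 10.** *With high probability, $\|L_0\|_{2,\infty}\le\sqrt2\,\|L_0+S\|_{2,\infty}$ for all $S\in\Omega$.*

*Proof.* Fix a nonzero row $i$, and put $a_j=(L_0)_{ij}^2/\|e_i^TL_0\|^2$. Then $\sum_ja_j=1$, and $\sum_ja_j^2\le\nu$ by (16). As $\rho\le1/4$, Hoeffding's inequality gives

$$
\mathbb P\Big\{\sum_j\omega_{ij}a_j>\tfrac12\Big\}\le e^{-1/(8\nu)}\le n^{-11}.
$$

So, with high probability, every row keeps at least half of its squared length outside $\Omega$, where $S$ vanishes. □

### 2.2. Bounding the Behavior of $\mathscr P_{Q^\perp}$

Put $\alpha=(p+\log n)/(mn)$, and note that $\alpha\le\varepsilon^2$.

**Lemma 11.** *Let $X$ be independent of $Q$. With high probability, $\|\mathscr P_{Q^\perp}X\|_F\le C\sqrt\alpha\|X\|_F$, and $\mathscr P_{Q^\perp}X=aX+Z$ with*

$$
0\le a\le C\alpha,\qquad\|Z\|\le C\sqrt\alpha\,\|X\|_{2,\infty},\qquad\|Z\|_\infty\le C\sqrt{\alpha\log n}\,\|X\|_\infty .
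$$

*Proof.* We may assume $p\ge1$, condition on $X$, and normalize $\|X\|_F=1$. The number $a=\|\mathscr P_{Q^\perp}X\|_F^2$ is distributed as the squared length of the first $p$ coordinates of a uniform unit vector in $\mathbb R^{mn}$. Standard chi-squared tail bounds give $a\le C\alpha$ with high probability.

The matrix $Z=\mathscr P_{Q^\perp}X-aX$ is orthogonal to $X$, and $\|Z\|_F^2=a-a^2$. By invariance under rotations fixing $X$, its direction is distributed as that of $G'=G-\langle G,X\rangle X$, with $G$ standard Gaussian. With high probability,

$$
\|G'\|_F\ge\tfrac12\sqrt{mn},\qquad\|G'\|\le C\sqrt n,\qquad\|G'\|_\infty\le C\sqrt{\log n}.
$$

It remains to use $\|X\|_{2,\infty}\ge1/\sqrt m$ and $\|X\|_\infty\ge1/\sqrt{mn}$. □

The feasible points of (1) are $(L_0+H,S_0-J)$ with $H-J\in Q^\perp$. For such a *feasible direction* $(H,J)$, write

$$
E=H-J,\qquad D=\|\mathscr P_{T^\perp}H\|_*+\lambda\|J\|_1 .
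$$

**Lemma 12.** *With high probability, every feasible direction satisfies*

$$
\sqrt m\|E\|_F+N(H)+N(J)\le CD .
$$

*Proof.* The case $p=0$ is trivial. Otherwise, define the seminorm

$$
\varphi(X)=\max\{\langle R,X\rangle:\ R\in T^\perp,\ \|R\|\le1,\ \|R\|_\infty\le\lambda\}.
$$

It is $\sqrt m$-Lipschitz, and $\varphi(E)\le\varphi(H)+\varphi(J)\le D$.

Let $G$ be standard Gaussian and $\Xi=\operatorname{sgn}G$. By Lemma 8, with probability at least $1/2$, we have $\|\Xi\|\le C\sqrt n$ and $\|\mathscr P_T\Xi\|_\infty\le1/2$. On this event, the entries of $\mathscr P_{T^\perp}\Xi$ have the signs of $G$ and moduli in $[1/2,3/2]$. Thus $R=c\lambda\mathscr P_{T^\perp}\Xi$ is admissible and gives $\varphi(G)\ge c\lambda\|G\|_1/2$. Since $\|G\|_1$ is independent of $\Xi$,

$$
w:=\mathbb E\varphi(G)\ge cm\sqrt n .
$$

Realize $Q^\perp$ as the span of independent copies $G_1,\dots,G_p$ of $G$, and write $G_x=\sum_kx_kG_k$. For a fixed unit vector $x$, Gaussian concentration gives $|\varphi(G_x)-w|\le w/10$, except with probability $2e^{-cmn}$. Because $p\le c_0^2mn$, this holds with high probability on a $1/4$-net of the unit sphere having at most $9^p$ points.

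By the triangle inequality, the maximum of $\varphi(G_x)$ on the sphere is then at most $\frac43\cdot1.1w<1.5w$. Its minimum is at least $0.9w-1.5w/4>w/2$. Also $\|G_x\|_F\le3\sqrt{mn}$ on the whole sphere, except with probability $e^{-mn/2}$. Therefore

$$
\sqrt m\|E\|_F\le C\varphi(E)\le CD .
$$

Finally, $N(H)\le D+\lambda\|E\|_1$ and $N(J)\le D+\|E\|_*$. Both added terms are at most $\sqrt m\|E\|_F$. □

Let $Y$ be a matrix independent of $Q$. Combining $\|UV^T\|_\infty\le\lambda\sqrt\nu$ with Lemmas 9, 11, and 12, we obtain, with high probability and for all feasible directions,

$$
|\langle UV^T,H\rangle|\le C\sqrt\nu D,\qquad\lambda\|\mathscr P_\Omega J\|_1\le C\varepsilon D,\qquad|\langle Y,E\rangle|\le C\sqrt\alpha\,\|Y\|_{2,\infty}D.\tag{17}
$$

*Proof of Theorem 3.* Put $\Phi_0=\Phi(L_0-S_0)$. Lemma 10 and (13) give

$$
0<\|L_0\|_{2,\infty}\le3\Phi_0.\tag{18}
$$

*Necessity.* If $\tau$ is exact, the optimality conditions provide $W\in T^\perp$ and $F$ such that

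$$
\tau UV^T+W+L_0=S_0+F\in Q,\qquad\|W\|\le\tau,\qquad\|F\|_\infty\le\lambda\tau,\tag{19}
$$

with $F=\lambda\tau\operatorname{sgn}S_0$ on the support of $S_0$. Hence $\|L_0-S_0+W\|_\infty\le(1+\sqrt\nu)\lambda\tau$, and so $\Phi_0\le(1+\sqrt\nu)\tau$.

*Sufficiency.* By the subgradient inequality, passing to $(L_0+H,S_0-J)$ increases the objective by at least

$$
\begin{aligned}
\Delta={}&\|\mathscr P_{T^\perp}H\|_*+\lambda\|\mathscr P_{\Omega^\perp}J\|_1+\langle UV^T,H\rangle-\lambda\langle\operatorname{sgn}S_0,J\rangle\\
&+\frac{\langle L_0,H\rangle-\langle S_0,J\rangle}\tau .
\end{aligned}\tag{20}
$$

By (17), the first line is at least $(1-C\varepsilon)D$.

Now let $W$ attain the minimum in (6) for $L_0-S_0$, chosen without reference to $Q$. Put $F=L_0-S_0+W$ and $Y=L_0+W=S_0+F$. Then $Y$ is independent of $Q$, and $\|Y\|_{2,\infty}\le4\Phi_0$ by (18). Since $\|W\|\le\Phi_0$ and $\|F\|_\infty\le\lambda\Phi_0$, estimate (17) gives

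$$
\langle L_0,H\rangle-\langle S_0,J\rangle=\langle Y,E\rangle-\langle W,H\rangle+\langle F,J\rangle\ge-(1+C\varepsilon)\Phi_0D .
$$

Thus $\Delta\ge0$ in all feasible directions whenever $\tau\ge\Phi_0(1+C\varepsilon)/(1-C\varepsilon)$. This proves (7).

Lastly, exactness means that all feasible directional derivatives are nonnegative, and each of them is affine in $1/\tau$. The exact parameters therefore form a relatively closed interval of $(0,\infty)$. We have shown that it is unbounded above and bounded away from zero. □

## 3. The Proofs of Theorems 4 and 5

### 3.1. Bounding $\tau_*$ by the Largest Observed Entry

The difficulty is that $S_0$ may conceal large entries of $L_0$. We show that few entries can be concealed and that they contribute little to $\Phi$.

*Proof of Theorem 4.* Let $t=\|M\|_\infty$ and $k=\lceil10\log n\rceil$. Let $\Gamma$ be a fixed set of positions of the $k$ largest entries of $L_0$ in modulus. With probability at least $1-\rho^k\ge1-n^{-10}$, one of these positions lies outside $\Omega$. Then all entries of $L_0$ outside $\Gamma$ have modulus at most $t$, as do all entries outside $\Omega$. Hence

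$$
L_0=A+B,\qquad A=\mathscr P_{\Gamma\cap\Omega}L_0,\qquad\|B\|_\infty\le t .
$$

By (16),

$$
\|L_0\|_\infty^2\le\frac{\mu r}n\left(nt^2+k\|L_0\|_\infty^2\right).
$$

Since $k\nu\le1/2$, we obtain $\|L_0\|_\infty\le\sqrt{2\mu r}\,t$. Now (12) and (14) give

$$
\lambda\Phi(A)\le\max\{\lambda\sqrt k,\ 2\nu k\}\sqrt{2\mu r}\,t\le C\varepsilon't .
$$

We use the identity

$$
L_0-S_0=\mathscr P_{\Omega^\perp}M+\mathscr P_\Omega(2B-M)+2A .
$$

By (13), the first term has $\Phi$-norm at most $t/\lambda$. By Lemma 9, the second has $\Phi$-norm at most $C\varepsilon t/\lambda$. Theorem 3 therefore yields $\tau_*\le(1+C\varepsilon')t/\lambda$. Lemma 11 gives $\|\mathscr P_{Q^\perp}M\|_\infty\le C\varepsilon't$, which proves (8).

For the all-ones matrix and $S_0=0$, we have $t=1$ and

$$
\Phi(L_0)\ge\frac{\langle L_0,L_0\rangle}{N(L_0)}=\frac1\lambda .
$$

The reverse inequality follows from (7) and $\|\mathscr P_QM\|_\infty\le1+C\varepsilon'$. □

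**Remark 13.** Multiply (1) by $\tau\ge\tau_*$, so that its objective is $1$-strongly convex. The matrix in (19) is then a Lagrange multiplier $\Lambda$, and $\|\Lambda\|_F\le C\sqrt m\,\tau$ by (7) and (18). The accelerated dual gradient method, started at zero, has primal Frobenius error at most $C\|\Lambda\|_F/j$ after $j$ steps [15]. Under Theorem 4, take $\tau=2\|\mathscr P_QM\|_\infty/\lambda$. The root mean square error per entry is then at most $C\|\mathscr P_QM\|_\infty/j$, with no dimensional factor.

### 3.2. Bounding $\tau_*$ on Both Sides

*Proof of Theorem 5(a).* An optimal $W$ in (6), together with (13) and $\theta\ge1$, gives $\Psi\le4\Phi$. By (13) and (14), $\Phi(A+B)\le2\theta\|A\|+\|B\|_\infty/\lambda$. Thus

$$
\tfrac14\Psi\le\Phi\le2\theta\Psi.\tag{21}
$$

Take $A=0$ in (9). By (16) and Lemma 10, for either choice of sign,

$$
\Psi(L_0)\le2\|L_0\|_{2,\infty}\le3\Psi(L_0\pm S_0).
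$$

Since $M+(L_0-S_0)=2L_0$, the numbers $\Psi(M)$ and $\Psi(L_0-S_0)$ differ by a factor of at most $7$. Finally, Lemma 11 gives

$$
\Psi(\mathscr P_{Q^\perp}M)\le a\Psi(M)+2\|Z\|\le C\varepsilon\Psi(M).
$$

So $\Psi(\mathscr P_QM)$ is comparable to $\Psi(L_0-S_0)$, and (10) follows from (7) and (21). □

*Proof of Theorem 5(b).* We construct two instances with almost the same data and very different critical parameters. Let $k=m/\mu$, and let $I,I'$ be disjoint sets of $k$ rows. For $t>0$, put

$$
L_0=t\,\mathbf 1_I\mathbf 1^T,\qquad L_0'=t\,\mathbf 1_{I'}\mathbf 1^T,\qquad S_0=\mathscr P_\Omega(\mathbf 1_Ie_1^T).
$$

Both low-rank matrices satisfy (2). Their tangent spaces $T,T'$ and norms $\Phi,\Phi'$ do not depend on $t$. Let $s$ be the number of nonzero entries of $S_0$. By Chebyshev's inequality, $s\ge\rho k/2\ge20$ with probability at least $9/10$.

The matrix $\mathbf 1_Ie_1^T$ lies in $T$, so testing against it gives $\Phi(S_0)\ge s/(\lambda k)$. On the other hand, $\mathscr P_{T'}S_0=S_0\mathbf 1\mathbf 1^T/n$ has entries at most $1/n$. Hence (14) gives $\Phi'(S_0)\le\sqrt s$.

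There are finitely many possible $\Omega$, and $h$ is continuous. We may therefore fix $t$ so small that $\Phi(L_0)\le1$, $\Phi'(L_0')\le1$, and

$$
h(L_0+S_0)\le h(L_0'+S_0)+1\quad\text{for every }\Omega .
$$

With positive probability, $s\ge\rho k/2$, and both (7) and the assumed inequalities hold for both instances. Denote their critical parameters by $\tau_*,\tau_*'$. On this event,

$$
\frac12\left(\frac s{\lambda k}-1\right)\le\tau_*\le K(\tau_*'+1)\le K(2\sqrt s+3).
$$

Hence $s/(\lambda k)\le11K\sqrt s$. Since $\theta=\sqrt{n/k}$, we conclude that $K\ge\sqrt\rho\,\theta/(11\sqrt2)\ge\sqrt\rho\,\theta/16$. □

## 4. The Proof of Theorem 6

By homogeneity, assume $\sigma_1=1$. All statements in this section hold with probability tending to one.

The two $n\times r$ Gaussian factors have Gram matrices $n(I+o(1))$ and squared row lengths at most $3\log n$. Consequently,

$$
\|L_0\|=(1+o(1))n,\qquad\|L_0\|_\infty\le3\log n,
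$$

and the rows of $U,V$ have squared length at most $6\log n/n$. Thus (2) holds with $\mu r=36\log^2n$. This gives $\theta=6\log n$, $\varepsilon=\sqrt\rho+o(1)$, and $\alpha=o(1)$. For small $\rho_0$, Section 2 applies conditionally on $(L_0,z)$.

Lemma 8 gives $\|S_0\|=O(\sqrt n\log n)$, and Lemma 11 then gives $\|\mathscr P_QM\|=(1+o(1))n$. It remains to prove the first equality in (11). Fix $\eta\in(0,1/4)$.

### 4.1. Bounding $\tau_*$ from Above

Put

$$
b=(1+2\eta)\log n,\qquad\tau=\frac b{(1-\rho)(1-\eta)\lambda}.
$$

Let $B$ be obtained by clipping the entries of $L_0$ to $[-b,b]$, and let $A=L_0-B$. An entry $\zeta$ of $L_0$ satisfies $\mathbb Ee^{u\zeta}=\prod_k(1-u^2\sigma_k^2)^{-1/2}$ for $|u|<1$. Taking $u=\pm(1-\eta)$ gives

$$
\mathbb E(|\zeta|-b)_+^2=O(e^{-(1-\eta)b})=O(n^{-1-\eta/2}).
$$

So $\mathbb E\|A\|_F^2=O(n^{1-\eta/2})$. By Markov's inequality and (14), $\Phi(A)=o(\tau)$.

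Define

$$
F=\frac{\mathscr P_{\Omega^\perp}B}{1-\rho},\qquad Y=F+\lambda\tau\operatorname{sgn}S_0+S_0,\qquad X=Y-B .
$$

Then $\|F\|_\infty\le(1-\eta)\lambda\tau$ and $\|Y\|_\infty\le4\lambda\tau$, so $\|Y\|_{2,\infty}\le4\tau$. Conditionally on $(L_0,z)$, the entries of $X/(5\lambda\tau)$ are independent, centered, bounded by $1$, and of variance at most $2\rho$. For small $\rho_0$, Lemma 8 gives $\|X\|\le\tau/2$ and $\|\mathscr P_TX\|_\infty=o(\lambda\tau)$. By Lemma 12, uniformly over feasible directions,

$$
|\langle A-X,H\rangle|\le\frac\tau2\|\mathscr P_{T^\perp}H\|_*+o(\tau)D .
$$

Since $L_0=Y+A-X$, we have

$$
\langle L_0,H\rangle-\langle S_0+\lambda\tau\operatorname{sgn}S_0,J\rangle=\langle Y,E\rangle+\langle A-X,H\rangle+\langle F,J\rangle .
$$

Substitute this into (20), use (17), and recall that $F$ vanishes on $\Omega$. We obtain

$$
\begin{aligned}
\Delta&\ge\tfrac12\|\mathscr P_{T^\perp}H\|_*+\eta\lambda\|\mathscr P_{\Omega^\perp}J\|_1-o(1)D\\
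&\ge\big(\eta(1-C\varepsilon)-o(1)\big)D\ge0 .
\end{aligned}
$$

Therefore $\tau$ is exact, and

$$
\lambda\tau_*\le\frac{(1+2\eta)\log n}{(1-\rho)(1-\eta)}.\tag{22}
$$

### 4.2. Bounding $\tau_*$ from Below

Let $I$ and $I'$ be the sets of coordinates at which $x_1$ and $y_1$, respectively, exceed $\sqrt{(1-\eta)\log n}$. Both have size $n^{(1+\eta)/2+o(1)}$, so $q=|I||I'|\ge n^{1+\eta/2}$. Put $H=\mathbf 1_I\mathbf 1_{I'}^T$, for which $\|H\|_1=q$ and $\|H\|_*=\sqrt q=o(\lambda q)$.

For $k\ge2$, the averages of $x_k$ over $I$ and of $y_k$ over $I'$ tend to zero, by independence. Hence

$$
\langle L_0,H\rangle\ge\big((1-\eta)\log n-o(1)\big)q .
$$

Conditionally on $(L_0,z)$, Chebyshev's inequality gives

$$
\langle S_0,H\rangle=o(q),\qquad\langle\operatorname{sgn}S_0,H\rangle=o(q),\qquad\|\mathscr P_{\Omega^\perp}H\|_1=(1-\rho+o(1))q .
$$

Take $W,F$ from (19) at $\tau=\tau_*$. The support of $S_0$ is all of $\Omega$, so

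$$
\langle F,H\rangle\le(1-\rho+o(1))\lambda\tau_*q .
$$

Moreover,

$$
|\langle\tau_*UV^T+W,H\rangle|\le\tau_*(\lambda\sqrt\nu\,q+\sqrt q)=o(\lambda\tau_*q).
$$

Taking the inner product of the equality in (19) with $H$ now gives

$$
(1-\eta)\log n-o(1)\le(1-\rho+o(1))\lambda\tau_* .\tag{23}
$$

Since $\eta$ is arbitrary, (22) and (23) prove Theorem 6. □

## 5. Conclusion

The critical parameter of (1) equals $\Phi(L_0-S_0)$ up to a relative error $O(\varepsilon)$. This formula yields a sharp rule based on the largest observed entry, and a two-sided observable estimate whose gap has optimal order among continuous rules at constant $\rho$. In the Gaussian model, exact recovery begins at order $\sqrt n\log n$, whereas the earlier bounds have order at least $n$ for constant $\rho>0$.

Two questions remain. We have found the leading constant at fixed $\rho$ only in the Gaussian model, and we have not determined whether the term $(\mu r)^{3/2}\log n/m$ in Theorem 4 is necessary.
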